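# How Hard Is Kernel Closeness Testing? The Sharp Asymptotic Minimax Power at Conventional Error Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to decide whether two distributions are close in *maximum mean discrepancy* (MMD)? The known answers give the rate but not the constant. We determine the asymptotic minimax power exactly, for two i.i.d. samples of equal size, any level $\alpha\le0.05$, any power of at least $0.8$, and any tolerance bounded away from the largest possible MMD. In this range, *distribution closeness testing* (DCT) with any bounded kernel is asymptotically exactly as hard as comparing two coins. The convergence is uniform over kernels and dimensions. The optimum is attained by a closed-form test that corrects the usual MMD statistic with the RKHS norms of the two distributions. For the Gaussian kernel, for example, a two-sample test with level $0.05$ and worst-case power $0.8$ asymptotically needs about $7.85/\mathrm{MMD}^2$ observations per sample, and this many suffice. We also obtain the sharp constant for the *norm-adaptive MMD* (NAMMD) when the tolerance and the separation tend to zero. The proofs rest on a new two-sided tail comparison for noncentral Gaussian quadratic forms. Some restriction on the power is necessary: near the level $0.05$, three-sided dice are strictly harder to compare than coins.

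## 1 Introduction

Training and test data rarely share a distribution, and a small difference is often harmless. DCT therefore asks whether a discrepancy exceeds a given tolerance. Two-sample testing (TST) is the case of zero tolerance. Zhou et al. (2025) developed kernel DCT for complex data. They observed that pairs with the same MMD can be easier or harder to distinguish, depending on the norms of their embeddings in the reproducing kernel Hilbert space (RKHS). This led them to NAMMD. They gave a sufficient sample size and named sharper sample-complexity guarantees as a direction for further work.

Their observation raises three questions. Among all pairs with a given MMD, which is the hardest? How many samples does it need? How should a test use the RKHS norms so that no other pair needs more? Existing minimax theory gives the separation rate $m^{-1/2}$ for sample size $m$ (Gretton et al., 2012; Tolstikhin et al., 2016; Blanchard and Fermanian, 2021; Kim and Schrab, 2023). These results hold up to constant factors, so they cannot identify the hardest pair or rank two rate-optimal tests.

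**Why a Normal Approximation Is Not Enough.** For a fixed positive tolerance, the MMD estimator is asymptotically normal, and the worst case is found by maximizing a variance. This breaks down when the tolerance for $\mathrm{MMD}^2$ is $O(1/m)$, which includes TST. The estimator then behaves like a noncentral Gaussian quadratic form with infinitely many unknown parameters. A sharp constant requires comparing its tail probabilities *with no loss at all*. Moment and Chernoff bounds do not provide this.

**A Norm-Corrected MMD for DCT.** Consider a kernel such as the Gaussian one, with diagonal value $K$ and infimum $0$. Our test compares

$$
\frac{m\,\widehat{\mathrm{MMD}}{}^2+\widehat{\|\mu_{\mathbb P}\|^2}+\widehat{\|\mu_{\mathbb Q}\|^2}}{K}
$$

with the critical value for comparing two coins. Larger norms thus count as more evidence against the null, in agreement with the observation of Zhou et al. Here they enter additively.

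Our main result, Theorem 5, shows that this test is asymptotically minimax with the exact constant. It requires $\alpha\le0.05$, power at least $0.8$, and a tolerance bounded away from its maximum. The proof has two parts. Lemma 2 constrains the covariance of any distribution on a set of bounded diameter. Theorem 3 shows that, under these constraints, both relevant tails of the corrected quadratic form are dominated by those of a single squared normal variable.

For the same error levels, we deduce that the usual swap-calibrated MMD two-sample test is asymptotically minimax (Corollary 6). We also find the sharp constant for NAMMD at vanishing tolerance and separation (Theorem 7). Proposition 8 shows that the coin formula fails at low power.

## 2 Preliminaries

**Maximum Mean Discrepancy (MMD).** Let $\kappa$ be a bounded measurable kernel with a separable RKHS, and write $k_x=\kappa(\cdot,x)$. Let $\mu_{\mathbb P}$ and $C_{\mathbb P}$ be the mean and covariance operator of $k_x$ under $x\sim\mathbb P$. Then $\mathrm{MMD}=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$. We assume that the *feature diameter*

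$$
D=\sup_{x,x'}\|k_x-k_{x'}\|
$$

is positive. We always have $\mathrm{MMD}\le D$. For Gaussian and Laplace kernels on $\mathbb R^d$ with diagonal value $K$, we have $D^2=2K$.

**Distribution Closeness Testing (DCT).** We observe independent samples $\{x_i\}_{i=1}^m\sim\mathbb P^m$ and $\{y_i\}_{i=1}^m\sim\mathbb Q^m$. Given $0\le\epsilon_0<\epsilon_1\le D^2$, we test

$$
H_0:\mathrm{MMD}^2\le\epsilon_0\qquad\text{against}\qquad H_1:\mathrm{MMD}^2\ge\epsilon_1 .
$$

The *minimax type-II error* is

$$
B_m=\inf\Big\{\sup_{H_1}E[1-h]\;:\;\sup_{H_0}E[h]\le\alpha\Big\},
$$

where $h$ ranges over all randomized tests, whether or not they are kernel-based.

**The Two-Coin Benchmark.** Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables, with distribution function $\Phi$ and density $\varphi$. For $a,b\ge0$, define $q_\alpha(a)$ and $\beta_\alpha(a,b)$ by

$$
\Pr(|a+Z|>q_\alpha(a))=\alpha,\qquad \beta_\alpha(a,b)=\Pr(|b+Z|\le q_\alpha(a)).
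$$

Take two points at feature distance $D$. Let $\mathbb P$ give them masses $(1\pm\rho)/2$, and let $\mathbb Q$ give them masses $(1\mp\rho)/2$. Then $\mathrm{MMD}=|\rho|D$, and the data amount to $2m$ signs with mean $\rho$. The best type-II error in this subproblem is asymptotically $\beta_\alpha(a,b)$, where

$$
a=\sqrt{2m}\,\arcsin\frac{\sqrt{\epsilon_0}}D,\qquad b=\sqrt{2m}\,\arcsin\frac{\sqrt{\epsilon_1}}D. \tag{1}
$$

## 3 Norm-Corrected DCT

**The Statistic.** We use the unbiased estimators of $\mathrm{MMD}^2$ and of $v=\operatorname{tr}C_{\mathbb P}+\operatorname{tr}C_{\mathbb Q}$:

$$
U=\frac{\sum_{i\ne j}\langle k_{x_i}-k_{y_i},\,k_{x_j}-k_{y_j}\rangle}{m(m-1)},\qquad
\hat v=\frac{\sum_{i\ne j}\big(\|k_{x_i}-k_{x_j}\|^2+\|k_{y_i}-k_{y_j}\|^2\big)}{2m(m-1)}.
$$

**Definition 1.** The *norm-corrected MMD statistic* is

$$
S=2+\frac{2}{D^2}\,(mU-\hat v).
$$

If $\kappa(x,x)=K$ for all $x$, then $v=2K-\|\mu_{\mathbb P}\|^2-\|\mu_{\mathbb Q}\|^2$. If also $D^2=2K$, then $S$ is the statistic displayed in Section 1.

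**Testing Procedure.** With $a$ as in (1), the test is

$$
h=\mathbb I[S>t_m^2],\qquad t_m=\sqrt{2m}\,\sin\frac{q_\alpha(a)}{\sqrt{2m}}. \tag{2}
$$

It uses the same kernel evaluations as $U$ and needs no resampling or eigenvalue estimation. For TST at level $0.05$, the threshold $t_m^2$ tends to the $\chi^2_1$ quantile $3.841\ldots$

**Applying the Correction to NAMMD.** Suppose that $0\le\kappa\le K$ and $\kappa(x,x)=K$. The discrepancy of Zhou et al. (2025) is $\mathrm{NAMMD}=\mathrm{MMD}^2/(2K+v)$. To test $\mathrm{NAMMD}\le\epsilon_0$, put $w=D^2/(4K+D^2)$ and use

$$
h'=\mathbb I\Big[\,2+\frac{2K+D^2/2}{2K+\hat v}\,(S-2)>q_\alpha\big(\sqrt{m\epsilon_0/w}\big)^2\Big]. \tag{3}
$$

## 4 Theoretical Analysis

The proofs are given in Appendix B. Define

$$
\xi_i=\frac{\sqrt2}{D}(k_{x_i}-k_{y_i}),\qquad G_m=\frac1{\sqrt m}\sum_{i=1}^m\xi_i .
$$

The vector $G_m$ has mean $\mu$ and covariance $\Sigma$ satisfying

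$$
\|\mu\|=\sqrt{2m}\,\frac{\mathrm{MMD}}D,\qquad \Sigma=\frac2{D^2}(C_{\mathbb P}+C_{\mathbb Q}). \tag{4}
$$

We first constrain the covariances that can occur. Let $\mathcal S$ be the set of positive trace-class operators such that

$$
\operatorname{tr}\Sigma+2\|\Sigma\|_{\rm op}\le3,\qquad \|\Sigma\|_{\rm HS}^2+(\operatorname{tr}\Sigma-1)^2\le1. \tag{5}
$$

This set is convex. It contains every positive operator of trace at most $1$, and its members have trace at most $2$.

**Lemma 2.** *The covariance of any distribution on a set of diameter at most $2$ in a separable Hilbert space belongs to $\mathcal S$. In particular, the operator $\Sigma$ in (4) belongs to $\mathcal S$.*

The next theorem is the core of the paper. It is non-asymptotic and dimension-free. Let $\alpha_0=\Pr(Z^2>3.84)$, which is slightly larger than $0.05$.

**Theorem 3.** *Let $G\sim\mathcal N(\mu,\Sigma)$ in a separable Hilbert space, with $\Sigma\in\mathcal S$. Put $u=\|\mu\|$ and $S^\circ=\|G\|^2+2-2\operatorname{tr}\Sigma$, and let $t>0$.*

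*(i) If $\Pr(|u+Z|>t)\le\alpha_0$, then*

$$\Pr(S^\circ>t^2)\le\Pr(|u+Z|>t).$$

*This part needs only the first inequality in (5).*

*(ii) If $t^2\ge3.84$ and $u\ge t+0.84$, then*

$$\Pr(S^\circ\le t^2)\le\Pr(|u+Z|\le t).$$

Both parts are equalities in dimension one with $\Sigma=1$. The following lemma transfers them to the data.

**Lemma 4.** *Let $S^\circ$ be built from the mean and covariance of $G_m$, and fix $\delta\in(0,0.1)$. As $m\to\infty$, uniformly in $\kappa,\mathbb P,\mathbb Q$ and $t\ge1.9$,*

$$
\Pr(S^\circ>(t+\delta)^2)-o(1)\le\Pr(S>t^2)\le\Pr(S^\circ>(t-\delta)^2)+o(1).
$$

We now state the main result.

**Theorem 5.** *Fix $\alpha\in(0,0.05]$ and $\bar r\in(0,1)$. Let $\sqrt{\epsilon_0}\le\bar rD$, and let $a,b$ be as in (1). The following hold as $m\to\infty$, with $o(1)$ terms that are uniform in $\kappa,\epsilon_0,\epsilon_1$.*

*(i) $B_m\ge\beta_\alpha(a,b)-o(1)$.*

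*(ii) The type-I error of the test (2) is at most $\alpha+o(1)$, uniformly over $H_0$.*

*(iii) If $\beta_\alpha(a,b)\le0.2$, its type-II error is at most $\beta_\alpha(a,b)+o(1)$, uniformly over $H_1$. In this case,*

$$
B_m=\beta_\alpha(a,b)+o(1).
$$

In this range the kernel affects the limiting minimax power only through $D$. Neither its spectrum nor the dimension of the data plays a role.

**Consequences for Two-Sample Testing.** The *swap test*, or Rademacher wild bootstrap test, recomputes $U$ under all $2^m$ ways of exchanging $x_i$ with $y_i$. It rejects when the observed $U$ exceeds the $(1-\alpha)$-quantile of these values. It has level $\alpha$ under $\mathbb P=\mathbb Q$ for every $m$ (Fromont et al., 2012).

**Corollary 6.** *Let $\epsilon_0=0$, $\alpha\in(0,0.05]$ and $\beta\in(0,0.2]$. Let $b_*$ solve $\beta_\alpha(0,b_*)=\beta$. As $\epsilon_1/D^2\to0$, the smallest $m$ with $B_m\le\beta$ is*

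$$
(1+o(1))\,\frac{b_*^2D^2}{2\epsilon_1}.
$$

*The same holds for the null $\mathbb P=\mathbb Q$, and for that null the swap test attains this sample size.*

When $D^2=2K$, the sample size is $b_*^2K/\epsilon_1$, with the following rounded values of $b_*^2$.

| | power $0.8$ | power $0.9$ |
|---|---|---|
| $\alpha=0.05$ | $7.85$ | $10.51$ |
| $\alpha=0.01$ | $11.68$ | $14.88$ |

**Consequences for NAMMD-based DCT.** Coins remain least favourable when small discrepancies are measured by NAMMD.

**Theorem 7.** *Fix $\alpha\in(0,0.05]$ and a kernel with $0\le\kappa\le K$ and $\kappa(x,x)=K$. Consider testing $\mathrm{NAMMD}\le\epsilon_0$ against $\mathrm{NAMMD}\ge\epsilon_1$, where $0\le\epsilon_0<\epsilon_1\to0$ as $m\to\infty$. Put $a=\sqrt{m\epsilon_0/w}$ and $b=\sqrt{m\epsilon_1/w}$, and suppose $\beta_\alpha(a,b)\le0.2$. Then the minimax type-II error is $\beta_\alpha(a,b)+o(1)$. The test (3) attains it, with type-I error at most $\alpha+o(1)$ uniformly over the null.*

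For the Gaussian kernel, $w=1/3$. When $\epsilon_0/\epsilon_1$ is fixed, Theorem 7 gives a sample size of order $1/\epsilon_1$ together with its exact constant. The sufficient sample size of Zhou et al. (2025) has order $1/\epsilon_1^2$ in this regime.

**The Coin Formula Does Not Hold at Every Power.**

**Proposition 8.** *Take a Gaussian kernel on $\mathbb R^d$, $\alpha=0.05$, $\epsilon_0=0$ and $\epsilon_1=b^2D^2/(2m)$. For every sufficiently small fixed $b>0$, we have $\liminf_m B_m>\beta_\alpha(0,b)$.*

## 5 Conclusion

At levels up to $0.05$, powers from $0.8$, and tolerances bounded away from the maximum, the asymptotically hardest instance of MMD closeness testing is a pair of coins. A single additive norm correction attains the coin benchmark on all instances at once. It remains open to find the full range of error probabilities where coins are least favourable, and the least favourable instances outside that range.

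## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*
- Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
- Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*
- Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*
- Fromont, M., Laurent, B., Lerasle, M. and Reynaud-Bouret, P. (2012). Kernels based tests with non-asymptotic bootstrap approaches for two-sample problems. *COLT*.
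- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR*.
- Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv preprint.
- Ji, P. and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.
- Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- Kim, I. and Schrab, A. (2023). Differentially private permutation tests: applications to kernel methods. arXiv preprint.
- Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*.
- Lim, T. and McCann, R. J. (2021). Isodiametry, variance, and regular simplices from particle interactions. *Arch. Ration. Mech. Anal.*
- Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.
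- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.
- Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika*.
- Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*.
- Tolstikhin, I., Sriperumbudur, B. and Schölkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*.
- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*
- Zhou, Z., Peng, L., Tian, X., Gong, M. and Liu, F. (2025). Are two datasets close enough with statistical significance? A kernel distributional closeness testing approach. arXiv:2507.12843.

# Appendix

## A Relevant Works

The closest minimax result is that of Blanchard and Fermanian (2021). They treat tolerant tests for Hilbert-space means, including MMD, and give covariance-dependent separation bounds up to constants. Rate lower bounds for estimating MMD are due to Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026). Liu and Gandy (2026) study the reversed, equivalence hypothesis and show that normal calibration can fail at small margins. Tolerant testing in other distances is studied by Canonne et al. (2022) and Kania et al. (2025). Sharp constants are known for signal detection over Sobolev ellipsoids (Ermakov, 1990; Ji and Nussbaum, 2012), where the optimal statistic is asymptotically normal. We know of no earlier sharp minimax power for MMD-separated hypotheses at tolerance $O(1/m)$.

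Székely and Bakirov (2003) proved that, among *central* Gaussian quadratic forms of trace one, $\chi^2_1$ has the largest upper tail at levels below $0.215$. Their theorem does not cover our setting, because the trace here can approach $2$, the mean is nonzero, and both tails matter.

We borrow one idea from this literature: differentiate a tail probability along a path of parameters, then locate the mode of the law obtained by adding two exponential variables (see also Roosta-Khorasani and Székely, 2015). The gamma comparison in Step 2 of Lemma 9 is of the type studied by Hallman (2024), and we prove it in the explicit range that we need. Lemma 2 is related to Jung's theorem and to the isodiametric variance bound of Lim and McCann (2021).

## B Detailed Proofs of Theoretical Results

Throughout, we write $T=\operatorname{tr}\Sigma$, $\lambda=\|\Sigma\|_{\rm op}$ and $\eta=1-\lambda$. The first inequality in (5) then reads $T-\lambda\le3\eta$. We use four published facts.

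- **(F1)** If $F$ is the distribution function of a convex function of a Gaussian vector, then $\Phi^{-1}\circ F$ is concave (Ehrhard, 1983), and the median is at most the mean (Kwapień, 1994). Hence $F$ is concave to the right of the mean.
- **(F2)** Self-decomposable laws, which include finite sums of independent gamma variables, are unimodal (Yamazato, 1978).
- **(F3)** Translating a centred ball cannot increase its probability under a centred Gaussian law (Anderson, 1955).
- **(F4)** The function $\log(\Phi(x_1)-\Phi(x_2))$ is concave on $\{x_1>x_2\}$ (a special case of Prékopa, 1973).

### B.1 Detailed Proof of Lemma 2

Let $V,V'$ be independent copies of the random vector, translated to have mean zero. Put

$$
A=2-\tfrac12\|V-V'\|^2=2-\tfrac12\|V\|^2-\tfrac12\|V'\|^2+\langle V,V'\rangle .
$$

Then $0\le A\le2$ and $EA=2-T$. The last summand is uncorrelated with every function of $V$ alone or of $V'$ alone. Therefore

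$$
\|\Sigma\|_{\rm HS}^2=E\langle V,V'\rangle^2\le\operatorname{Var}A\le EA\,(2-EA)=T(2-T),
$$

which is the second inequality in (5).

For the first inequality, approximation by empirical measures reduces the claim to a finite set of points. Maximize $R=T+2\langle e,\Sigma e\rangle$ jointly over the weights on this set and over unit vectors $e$ in its span. We may assume $R>0$.

At a maximizer, $e$ is a top eigenvector, so $R=T+2\lambda$. Centre the points at the maximizing mean. Stationarity in the weights shows that $\|x\|^2+2\langle e,x\rangle^2$ is constant on the support, and averaging shows that the constant is $R$. Thus $\langle e,V\rangle^2\le R/3$ almost surely. Since $A\ge0$,

$$
\lambda^2=\|\Sigma e\|^2=E\big[A\,\langle e,V\rangle\langle e,V'\rangle\big]\le\frac R3(2-T).
$$

It follows that $R\le2+2\lambda-3\lambda^2/R\le2+R/3$, so $R\le3$.

Finally, the operator in (4) is the average of the covariances of $2k_x/D$ under $\mathbb P$ and under $\mathbb Q$. It lies in $\mathcal S$ by convexity. ∎

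### B.2 Detailed Proof of Theorem 3(i)

We need three lemmas. The first bounds how far additional coordinates can move a central quantile.

**Lemma 9.** *Let $y_0\ge3.84$, let $c_1,\dots,c_n\in[0,1]$, and put $\omega=\frac13\sum_jc_j$. Then*

$$
\Pr\Big(Z^2+\sum_jc_jZ_j^2>y_0+(y_0+4)\omega\Big)\le\Pr(Z^2>y_0).
$$

*Proof. Step 1: locating a mode.* Let $g$ be the density of a sum of independent gamma variables with shapes $p_l$ and scales $s_l$, where $\sum_lp_l>2$. Its mean is $M=\sum_lp_ls_l$. Let $g_l$ be the convolution of $g$ with the exponential density of mean $s_l$. Laplace transforms give

$$
xg(x)=\sum_lp_ls_l\,g_l(x),\qquad s_lg_l'=g-g_l .
$$

Let $x_0$ maximize $g$. At $x_0$ we have $g'=0$ and $g_l\le g$. Differentiating the first identity there gives $g=\sum_lp_l(g-g_l)$. Hence, at $x_0$,

$$
(M-x_0)\,g=\sum_lp_ls_l(g-g_l)\ge(\min_ls_l)\,g .
$$

By (F2), $g$ is nonincreasing on $[M-\min_ls_l,\infty)$.

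*Step 2: comparison with one gamma variable.* Put $\nu=1+3\omega$. The variable $Y=Z^2+\sum_jc_jZ_j^2$ is a gamma sum with mean $\nu$ and largest scale $2$. Merge summands of equal scale. Take the summand of smallest scale $s$, and increase $s$ while keeping the mean $M_0$ of this summand fixed.

The summand contributes $-M_0\int_0^1 z(1+rsz)^{-1}dr$ to $\log Ee^{-zY}$. The derivative of this contribution in $s$ is $M_0z^2\int_0^1r(1+rsz)^{-2}dr$. Inverting the Laplace transform gives

$$
\partial_s\Pr(Y>y)=-M_0\int_0^1r\,f_r'(y)\,dr ,
$$

where $f_r$ is the density of $Y$ plus an independent gamma variable of shape $2$ and scale $rs$.

This enlarged sum has mean $\nu+2rs$ and smallest scale $rs\le2$. By Step 1, $f_r'(y)\le0$ for $y\ge\nu+2$. We raise the smallest scale to the next one, merge, and repeat. After finitely many stages we obtain

$$
\Pr(Y>y)\le\Pr(\chi^2_\nu>y)\qquad\text{for }y\ge\nu+2 .
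$$

This applies to $y=y_0+(y_0+4)\omega$.

*Step 3: comparison of two gamma tails.* A change of variables gives

$$
\Pr\big(\chi^2_\nu>y_0+(y_0+4)\omega\big)=\int_{y_0}^\infty e^{L(\omega,y)}dy .
$$

Here, with $x=(1+3\omega)/2$ and $\tilde y=y+(y+4)\omega$,

$$
L=\log(1+\omega)+(x-1)\log\tilde y-\tilde y/2-x\log2-\log\Gamma(x).
$$

It suffices to show that $L$ is nonincreasing in $\omega\ge0$ for each $y\ge3.84$. Let $\psi=(\log\Gamma)'$, so that $\psi(1/2)=-\gamma_{\rm E}-2\log2$, with $\gamma_{\rm E}$ Euler's constant. Then

$$
2\,\partial_\omega L(0,y)=3\log y-y-\frac4y+3(\gamma_{\rm E}+\log2-1).
$$

The right side is largest at $y=4$, where it equals $9\log2+3\gamma_{\rm E}-8<-0.03$.

Next put $\sigma=(y+4)/\tilde y$, which is at most $1/(\omega+0.48)$. Using $3\sigma-x\sigma^2\le9/(4x)$ and $\psi'(x)\ge1/x+1/(2x^2)$, we get

$$
\begin{aligned}
\partial_\omega^2L&=-\frac1{(1+\omega)^2}+3\sigma-(x-1)\sigma^2-\frac94\psi'(x)\\
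&\le\frac1{(\omega+0.48)^2}-\frac1{(\omega+1)^2}-\frac{1/2}{(\omega+1/3)^2}.
\end{aligned}
$$

Since $\omega+0.48=0.22(\omega+1)+0.78(\omega+1/3)$, Hölder's inequality gives

$$
(\omega+0.48)^2\Big[\frac1{(\omega+1)^2}+\frac{1/2}{(\omega+1/3)^2}\Big]\ge\big(0.22^{2/3}+2^{-1/3}\,0.78^{2/3}\big)^3>1 .
$$

So $L$ is concave in $\omega$ and has negative slope at $\omega=0$. ∎

The second lemma is a maximum principle. It shows that a linear bound on the quantile shift persists when a signal is added.

**Lemma 10.** *Let $\lambda>0$ and $V_\theta=(\sqrt\theta+\sqrt\lambda Z)^2$. Let $W=\sum_{j}\lambda_jZ_j^2$ be a finite sum with positive coefficients. Let $y(\theta,\sigma)$ be the quantile of $V_\theta+\sigma W$ at a fixed level in $(0,1)$. If $y(0,\sigma)\le y(0,0)+M\sigma$ for all $\sigma\in[0,1]$, then $y(\theta,1)\le y(\theta,0)+M$ for all $\theta\ge0$.*

*Proof.* For $\theta>0$, direct differentiation shows that $\partial_\theta\Pr(V_\theta>x)$ equals the density of $V_\theta$ at $x$ multiplied by

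$$
p_\theta(x)=\sqrt{x/\theta}\,\tanh\big(\sqrt{\theta x}/\lambda\big).
$$

The expansion $z\tanh z=\sum_{k\ge1}8z^2/(4z^2+(2k-1)^2\pi^2)$ shows that $p_\theta$ is increasing, concave and $(1/\lambda)$-Lipschitz.

The function $y$ is continuous, and it is smooth for $\theta,\sigma>0$. Let $E_*$ denote expectation conditional on $V_\theta+\sigma W=y(\theta,\sigma)$. Implicit differentiation gives

$$
\partial_\sigma y=E_*W,\qquad\partial_\theta y=E_*\,p_\theta(V_\theta),\qquad\partial_\theta y(\theta,0)=p_\theta(y(\theta,0)).
$$

Fix $\theta_1,\delta>0$. On $[0,\theta_1]\times(0,1]$ define

$$
\Psi(\theta,\sigma)=\frac{y(\theta,\sigma)-y(\theta,0)-\delta e^{2\theta/\lambda}}{\sigma}.
$$

As $\sigma\to0$, $\Psi\to-\infty$ uniformly in $\theta$. Hence $\Psi$ attains its maximum.

Suppose a maximizer has $\theta>0$. Then $\partial_\sigma\Psi\ge0$ and $\partial_\theta\Psi\ge0$ there. The first inequality gives

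$$
E_*V_\theta=y-\sigma\,\partial_\sigma y\le y(\theta,0)+\delta e^{2\theta/\lambda}.
$$

By Jensen's inequality and the properties of $p_\theta$,

$$
\partial_\theta y(\theta,\sigma)\le p_\theta(E_*V_\theta)\le\partial_\theta y(\theta,0)+\delta e^{2\theta/\lambda}/\lambda .
$$

This forces $\partial_\theta\Psi<0$, a contradiction. So the maximum is attained at $\theta=0$, where $\Psi\le M$. Evaluate $\Psi$ at $(\theta_1,1)$ and let $\delta\to0$. ∎

The third lemma measures the gain from lowering the variance of a single coordinate.

**Lemma 11.** *Let $q=q_{\alpha'}$ for some $\alpha'\in(0,\alpha_0]$. For $u\ge0$ and $\lambda\in(0,1]$,*

$$
\lambda\,q(u/\sqrt\lambda)^2\le q(u)^2-(1-\lambda)q(0)^2 .
$$

*Moreover, $q(u)^2\ge u^2+q(0)^2$.*

*Proof.* Write $z=xq(x)$. Differentiating the definition of $q$ gives $q'(x)=\tanh z$. Put $H(x)=q(x)^2-z\tanh z$. Then

$$
\cosh^2(z)\,H'(x)=\frac Hq(\sinh z\cosh z-z)-2xz\tanh z .
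$$

We have $\sinh z\cosh z-z\ge2z^3/3$ and $xz\tanh z\le z^3/q$. So $H'\ge0$ wherever $H\ge3$. Since $H(0)=q(0)^2\ge3.84$, it follows that $H\ge q(0)^2$ everywhere.

Now $\frac{d}{d\lambda}\big[\lambda q(u/\sqrt\lambda)^2\big]=H(u/\sqrt\lambda)$. Integrating from $\lambda$ to $1$ gives the first claim. For the second, use $q(x)\ge x$ and let $\lambda\to0$. ∎

*Proof of Theorem 3(i).* The event in question is open. By approximation, we may therefore assume that the space is finite-dimensional and that $\Sigma$ has eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_n>0$. Let $\theta_j$ be the squared coordinates of $\mu$ in the eigenbasis.

Put $\alpha'=\Pr(|u+Z|>t)$, $q=q_{\alpha'}$ and $y_0=q(0)^2\ge3.84$. Then $t=q(u)$. We must show that $\Pr(\|G\|^2>y)\le\alpha'$ for $y=t^2+2T-2$.

We first move the whole signal to the top coordinate. We have

$$
Ee^{-z\|G\|^2}=\prod_j(1+2\lambda_jz)^{-1/2}\exp\Big(-\frac{\theta_jz}{1+2\lambda_jz}\Big).
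$$

Hence, for $j\ge2$,

$$
(\partial_{\theta_1}-\partial_{\theta_j})\Pr(\|G\|^2>y)=-2(\lambda_1-\lambda_j)\,g'(y),
$$

where $g$ is the density of $\|G\|^2$ plus independent copies of $\lambda_1\chi^2_2$ and $\lambda_j\chi^2_2$.

This sum is a convex function of a Gaussian vector, and its mean is $u^2+T+2(\lambda_1+\lambda_j)$. We have $\lambda_1+\lambda_j\le T$, and also $\lambda_1+\lambda_j\le(T+2\lambda)/2\le3/2$. So the mean is at most $u^2+2T+1.5$. By Lemma 11, $y\ge u^2+2T+1.84$. Thus (F1) gives $g'(y)\le0$ for every allocation of $u^2$ among the $\theta_j$. It therefore suffices to treat the case $\theta_1=u^2$.

In this case $\|G\|^2$ has the law of $V_{u^2}+W$, with $W=\sum_{j\ge2}\lambda_jZ_j^2$. Apply Lemma 9 with $c_j=\sigma\lambda_j/\lambda$. It shows that the upper $\alpha'$-quantiles satisfy the hypothesis of Lemma 10 with $M=(y_0+4)(T-\lambda)/3$. By Lemmas 10 and 11, the upper $\alpha'$-quantile of $\|G\|^2$ is at most

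$$
t^2-\eta y_0+\frac{y_0+4}3(T-\lambda)=y-(y_0-2)\Big(\eta-\frac{T-\lambda}3\Big)\le y .\qquad∎
$$

### B.3 Detailed Proof of Theorem 3(ii)

*Step 1: isolating the signal direction.* Put $e=\mu/u$ and $s=\langle e,\Sigma e\rangle$. The event in question is $\|G\|^2\le t^2+2T-2$. Its threshold is at most $t^2+2<u^2$, so it has probability zero if $s=0$.

Assume $s>0$. Put $f=\Sigma e/\sqrt s$ and $\ell=\|f\|^2$, so that $s\le\ell\le\lambda$. Write

$$
G=\mu+fZ+G',\qquad Z=\langle e,G-\mu\rangle/\sqrt s .
$$

Here $G'$ is independent of $Z$ and orthogonal to $e$, with covariance $\Sigma'=\Sigma-f\otimes f$. If $f_\perp$ is the part of $f$ orthogonal to $e$, then

$$
\|G\|^2=(u+\sqrt sZ)^2+\|f_\perp Z+G'\|^2 .
$$

Applying (F3) conditionally on $Z$ gives

$$
\Pr(S^\circ\le t^2)\le\Pr\big((u+\sqrt sZ)^2\le t^2+\Delta-R\big), \tag{6}
$$

where $R=\|G'\|^2-\operatorname{tr}\Sigma'$ and $\Delta=T-2+\ell$. Note that $\Delta-R\le2T-2\le2$.

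*Step 2: bounding the remainder.* Put $p=1-\ell$, so that $p\ge\eta$. The bounds $T\le2$ and $T\le3-2\lambda$ give

$$
\Delta\le\min\{\ell,\;2\eta-p\}. \tag{7}
$$

Let $\rho^2=\|\Sigma\|_{\rm HS}^2-\lambda^2$ with $\rho\ge0$. We claim that $\rho^2\le4\eta/3$. This is clear if $\rho\le\eta$. Otherwise $T-1\ge\rho-\eta>0$, and (5) gives $\lambda^2+\rho^2+(\rho-\eta)^2\le1$. This rearranges to $\eta\ge\rho^2-\rho\eta+\eta^2$, and the right side is at least $3\rho^2/4$.

Since $\Sigma\succeq f\otimes f$, we have $\|\Sigma'\|_{\rm HS}^2\le\|\Sigma\|_{\rm HS}^2-\ell^2$. Also $\lambda^2-\ell^2\le2(p-\eta)$. Therefore

$$
\|\Sigma'\|_{\rm HS}^2\le\min\{1,\;2(p-\eta/3)\}. \tag{8}
$$

Finally, $x-\log(1+x)\le x^2/2$ for $x\ge0$ gives

$$
Ee^{-cR}\le\exp\big(c^2\|\Sigma'\|_{\rm HS}^2\big)\qquad(c\ge0). \tag{9}
$$

*Step 3: a tangent bound that is exact for the coin.* Define

$$
\beta=\Pr(|u+Z|\le t),\qquad k=\frac{\varphi(u-t)+\varphi(u+t)}\beta,\qquad\zeta=u\tanh(ut)-t .
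$$

Take the tangent plane in (F4) at $(t-u,-t-u)$. It gives, for every $x\ge0$,

$$
\Pr(|u+\sqrt sZ|\le x)\le\beta\exp\Big\{k\Big(\frac{x-t-\zeta}{\sqrt s}+\zeta\Big)\Big\}. \tag{10}
$$

We need two numerical bounds. Put $z=u-t\ge0.84$. Since $t\ge1.959$, we have $e^{-2ut}<2\cdot10^{-5}$ and $\zeta\ge z-2ue^{-2ut}\ge z-10^{-4}$. The Mills ratio is decreasing, so $\beta\ge(1-e^{-2ut})\Phi(-z)$. The function $\varphi(z)/(z\Phi(-z))$ is decreasing and is below $1.665$ at $z=0.84$. Hence $k/\zeta\le1.67$, and

$$
\frac1{t\zeta}\le0.61,\qquad\frac k{\zeta t^2}\le0.44 . \tag{11}
$$

*Step 4: combining the bounds.* Condition on $R$ in (6). If $t^2+\Delta-R<0$, the conditional probability is zero. Otherwise apply (10) with $x=\sqrt{t^2+\Delta-R}$. We have

$$
x-t\le\frac{\Delta-R}{2t}\le\frac1t\le\zeta .
$$

So $x-t-\zeta\le0$, and we may replace $1/\sqrt s$ in (10) by $\gamma=\min\{2,\ell^{-1/2}\}\le1/\sqrt s$. Averaging over $R$ with (9) gives

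$$
\log\frac{\Pr(S^\circ\le t^2)}\beta\le\frac{k\gamma\zeta}2\left[\frac\Delta{t\zeta}+\frac{\gamma k}{2\zeta t^2}\|\Sigma'\|_{\rm HS}^2-2\Big(1-\frac1\gamma\Big)\right].
$$

It remains to show that the bracket is nonpositive. We use (7), (8) and (11).

If $\ell\le1/4$, then $\gamma=2$, and the bracket is at most $0.61/4+0.44-1<0$.

Otherwise put $r=\sqrt\ell\in[1/2,1]$. The bracket is at most

$$
\frac{2\eta-p}{t\zeta}+\frac{0.44}r\Big(p-\frac\eta3\Big)-\frac{2p}{1+r}.
$$

This is affine in $\eta\in[0,p]$, so it suffices to check the endpoints. At $\eta=0$ it is at most $0.88p-p\le0$. At $\eta=p$ it is nonpositive provided that

$$
(1+r)(0.61+0.294/r)\le2 .
$$

The left side is convex in $r$, and it equals $1.797$ at $r=1/2$ and $1.808$ at $r=1$. ∎

### B.4 Detailed Proof of Lemma 4

Let $\bar\xi$ be the average of the $\xi_i$. Expanding the square gives

$$
\frac{2mU}{D^2}=\|G_m\|^2-\frac1{m-1}\sum_i\|\xi_i-\bar\xi\|^2 .
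$$

The last term and $2\hat v/D^2$ are U-statistics with mean $T$ and kernels bounded by an absolute constant. Hence, uniformly in $\kappa,\mathbb P,\mathbb Q$,

$$
S=\|G_m\|^2+2-2T+O_p(m^{-1/2}). \tag{12}
$$

For $|c|\le2$, consider the function $x\mapsto\sqrt{\|x\|^2+c}$ on the region where it is at least $1$. Its first three Fréchet derivatives are bounded there by an absolute constant. Compose it with a smooth step that rises from $0$ to $1$ on $[t-\delta,t-\delta/2]$, or on $[t+\delta/2,t+\delta]$, and extend by zero. The resulting function $F$ has third derivative bounded by $C\delta^{-3}$.

We now use Lindeberg's method. Replace the summands of $G_m$ one at a time by Gaussian vectors with the same mean and covariance. Since $\|\xi_i\|\le\sqrt2$, Taylor's formula shows that each replacement changes $EF$ by $O(\delta^{-3}m^{-3/2})$. Thus

$$
|EF(G_m)-EF(G)|\le C'\delta^{-3}m^{-1/2}. \tag{13}
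$$

The gap $\delta/2$ absorbs the remainder in (12), which proves the lemma. The same argument gives (13) for any independent vectors of norm at most $2$ in place of the $\xi_i$. ∎

### B.5 Detailed Proof of Theorem 5

Write $r_i=\sqrt{\epsilon_i}/D$ and $t=q_\alpha(a)$. Note that $a<t\le a+q_\alpha(0)$.

*Part (i).* If $r_1\ge(1+\bar r)/2$, then $\beta_\alpha(a,b)\to0$ uniformly, and there is nothing to prove. Otherwise, restrict to the two-coin family of Section 2, placed on points at feature distance $D'\le D$. Use equal priors on $\rho=\pm r_0$ under $H_0$ and on $\rho=\pm r_1D/D'$ under $H_1$. For fixed $m$, the optimal error of this finite experiment is continuous in the alternative value of $\rho$. We may therefore let $D'\uparrow D$.

Let $\bar X$ be the average of the $2m$ signs. The likelihood ratio of the two mixtures is proportional to

$$
\frac{\cosh(2m\bar X\operatorname{artanh}r_1)}{\cosh(2m\bar X\operatorname{artanh}r_0)},
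$$

which increases with $|\bar X|$. By the Neyman–Pearson lemma, the best test rejects for large $|\bar X|$.

The variable $\sqrt{2m}(\arcsin\bar X-\arcsin\rho)$ converges in law to $Z$, uniformly for $|\rho|\le(1+\bar r)/2$. So the critical value of $\sqrt{2m}\arcsin|\bar X|$ is $t+o(1)$, and the type-II error is $\beta_\alpha(a,b)+o(1)$.

*Parts (ii) and (iii).* It suffices to prove the bounds along an arbitrary sequence of kernels, tolerances and distributions, passing to subsequences as needed. Write $r=\mathrm{MMD}/D$ and $u=\sqrt{2m}\,r$. We have $t^2>3.841$. In part (iii) we also have $b\ge t+0.841$, because

$$
\Phi(-0.841)-\Phi(-2t-0.841)>0.2 .
$$

*Case 1: $a$ is bounded.* Then $t_m-t\to0$. Under $H_0$ we have $u\le a$. For small fixed $\delta$ and large $m$, it follows that

$$
\Pr(|u+Z|>t_m-\delta)\le\alpha+O(\delta)\le\alpha_0 .
$$

Lemma 2, Theorem 3(i) and Lemma 4 bound the type-I error by $\alpha+O(\delta)+o(1)$. Let $\delta\to0$.

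Under $H_1$ we have $u\ge\min\{b,B\}-o(1)$ for every fixed $B$. For large $B$ and small $\delta$, Theorem 3(ii) therefore applies at the threshold $t_m+\delta$. The type-II error is at most

$$
\Pr(|\min\{b,B\}+Z|\le t)+O(\delta)+o(1).
$$

Let $B\to\infty$ and $\delta\to0$.

*Case 2: $a\to\infty$.* Then $t-a\to\Phi^{-1}(1-\alpha)$ and $t_m\to\infty$. For large $m$, we have $u\le t_m$ under $H_0$ and $u\ge t_m$ under $H_1$. Since $E\|G-\mu\|^2\le2$, the error tends to zero if $|u-t_m|\to\infty$.

Suppose instead that $u-t_m$ is bounded. Then $u\to\infty$, and along a subsequence $r\to r_\infty\le\bar r$. With $e=\mu/u$,

$$
\sqrt{\max\{S^\circ,0\}}=u+\langle e,G-\mu\rangle+o_p(1).
$$

After a translation, the function $x\mapsto\langle e,k_x\rangle/D$ takes values in $[0,1]$. Its means $\pi$ and $\pi'$ under $\mathbb P$ and $\mathbb Q$ differ by $r$. Therefore

$$
\langle e,\Sigma e\rangle\le2\pi(1-\pi)+2\pi'(1-\pi')\le1-r^2 .
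$$

By the mean value theorem,

$$
t_m-u=\sqrt{1-r_\infty^2}\,\big(t-\sqrt{2m}\arcsin r\big)+o(1).
$$

The term in parentheses is at least $t-a>0$ under $H_0$, and at most $t-b\le-0.841$ under $H_1$. Apply Lemma 4 and let $\delta\to0$. The type-I error is at most $\Phi(a-t)+o(1)=\alpha+o(1)$. The type-II error is at most $\Phi(t-b)+o(1)=\beta_\alpha(a,b)+o(1)$.

Finally, let $\alpha_m\ge\alpha$ be a uniform bound on the type-I error with $\alpha_m\to\alpha$. The randomized test $(\alpha/\alpha_m)h$ has level $\alpha$ and loses only $o(1)$ in power. Together with part (i), this gives $B_m=\beta_\alpha(a,b)+o(1)$. ∎

### B.6 Detailed Proof of Corollary 6

The function $b\mapsto\beta_\alpha(0,b)$ is continuous and strictly decreasing, and $B_m$ is nonincreasing in $m$. Apply Theorem 5 at integers $m\sim(1\pm\delta)b_*^2D^2/(2\epsilon_1)$, and let $\delta\to0$. This gives the sample size. The lower bound uses the null point $\rho=0$, where $\mathbb P=\mathbb Q$, so it holds for both nulls.

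The swap test compares $\|G_m\|^2$ with the conditional $(1-\alpha)$-quantile of $\|m^{-1/2}\sum_i\pm\xi_i\|^2$ under independent uniform signs. By Markov's inequality, this quantile is at most $2/\alpha$. So the power tends to one if $\|\mu\|\to\infty$.

Suppose $\|\mu\|$ is bounded. The conditional covariance $\hat\Sigma=m^{-1}\sum_i\xi_i\otimes\xi_i$ then satisfies $\operatorname{tr}\hat\Sigma-T\to0$ and $\|\hat\Sigma-\Sigma\|_{\rm HS}\to0$ in probability. Hence a multiple $(1-o_p(1))\hat\Sigma$ satisfies the first inequality in (5).

Apply (13) conditionally on the data, and then Theorem 3(i) with zero mean. The conditional quantile is at most $q_\alpha(0)^2+2T-2+o_p(1)$. By (13) and Theorem 3(ii), exactly as in Case 1 above, the swap test satisfies the type-II bound of Theorem 5(iii). ∎

### B.7 Detailed Proof of Theorem 7

*Upper bound.* Put

$$
N=\frac{2K+v}{2K+D^2/2}=1-w+wT,
$$

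and define $\hat N$ in the same way from $\hat v$. Since $w\le1/3$, we have $N\in[2/3,4/3]$. The mean of $G_m/\sqrt N$ has squared norm $m\,\mathrm{NAMMD}/w$. Its norm is thus at most $a$ under the null and at least $b$ under the alternative.

The covariance $\Sigma/N$ belongs to $\mathcal S$. Indeed, if $T\ge1$, then $N\ge1$, and we use convexity together with $0\in\mathcal S$. If $T<1$, then $\Sigma/N$ has trace at most $1$.

By (12), the statistic in (3) equals

$$
\|G_m\|^2/\hat N+2-2T/N+o_p(1).
$$

Since $\hat N-N=O_p(m^{-1/2})$,

$$
\|G_m\|\,\big(\hat N^{-1/2}-N^{-1/2}\big)=O_p\big(\mathrm{MMD}/D+m^{-1/2}\big).
$$

This is negligible whenever $\mathrm{MMD}\to0$, which includes every sequence of nulls. For such sequences, (13) and Theorem 3 at the thresholds $q_\alpha(a)\pm\delta$ give both error bounds. If MMD stays bounded away from zero, the statistic has order $m$ and the threshold is $o(m)$, so the power tends to one. The level can be corrected to $\alpha$ as in Section B.5.

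*Lower bound.* Use the two-coin family with $D'\uparrow D$. In the limit it has

$$
\mathrm{NAMMD}=\frac{2w\rho^2}{1-w\rho^2}.
$$

The map from $\sqrt{\mathrm{NAMMD}/(2w)}$ to $\arcsin|\rho|$ fixes zero, and its derivative tends to $1$ there. Section B.5 thus gives the lower bound $\beta_\alpha(a',b')-o(1)$, where $a'=(1+o(1))a$ and $b'-a'=(1+o(1))(b-a)$. As a function of $(a,b-a)$, $\beta_\alpha$ extends continuously to $[0,\infty]^2$. Hence $\beta_\alpha(a',b')-\beta_\alpha(a,b)\to0$. ∎

### B.8 Detailed Proof of Proposition 8

Take three points whose mutual distances tend to infinity. Their features tend to an equilateral triangle of side $D$, and by continuity we may work with the limit. Under the null, let $\mathbb P=\mathbb Q$ be uniform on the three points. Then $\Sigma=\frac23I_2$.

Under the alternative, perturb the two probability vectors in opposite directions by $O(m^{-1/2})$. Choose the perturbation at random, so that $\mu$ is uniform on the circle of radius $b$. By local asymptotic normality of the multinomial model, the limiting experiment is $\mathcal N(\mu,\frac23I_2)$.

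The limiting mixture likelihood ratio increases with the norm of the observation. So the best average power converges to that of the $\chi^2_2$ test with noncentrality $3b^2/2$. As $b\to0$, this power is

$$
\alpha+\tfrac34\alpha\log(1/\alpha)\,b^2+O(b^4).
$$

For the coin,

$$
1-\beta_\alpha(0,b)=\alpha+q_\alpha(0)\,\varphi(q_\alpha(0))\,b^2+O(b^4).
$$

At $\alpha=0.05$, the first coefficient of $b^2$ is below $0.113$ and the second is above $0.114$. ∎

## C Limitation Statement

Theorem 3 is non-asymptotic, but the minimax statements and the calibration of the tests (2) and (3) are asymptotic. They assume independent i.i.d. samples of equal size and a kernel chosen independently of those samples. We do not claim that the cutoffs $0.05$ and $0.2$ are the largest possible. Theorem 7 does not cover a fixed positive NAMMD tolerance. Finally, minimax optimality concerns the worst case: on an easier pair of distributions, a test calibrated to that pair can have greater power than (2).
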